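\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{pgfplots}
\pgfplotsset{compat=1.18}
\biboptions{authoryear,round}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{When Checking Overtakes Trust: A Short Proof of Trust Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fraud can migrate to the better of two markets and make it the less reliable one. Yin and Wen (2026) prove this in a signaling model under two conditions: targeting starts to pay between the two markets' verification thresholds, and the better market is still the more reliable at that point. We give a simpler, self-contained proof of their full result under the same assumptions. Equilibrium credibility cannot fall below the belief at which receivers start to check. Because checking removes only fakes, the reliability of a verifying market lies strictly above this floor. A trusting market that is diluted by entrants must therefore fall behind its rival before it reaches the floor. One comparison of monotone curves yields all three thresholds of the theorem, without solving for the equilibrium fabrication rate.
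\end{abstract}

\end{frontmatter}

\section{Introduction}

Buyers who rarely meet a fake have little reason to look for one, and this makes them attractive to sellers of fakes. \citet{yinwen2026} formalize the point with two markets in which AI makes it cheaper to fabricate evidence, to verify it, and to target buyers. Suppose that targeting starts to pay when only the lower-quality market verifies, and that the higher-quality market is then still the more reliable. Their main theorem (their Proposition~3) says that, as AI improves, entry first reverses this ranking and later forces the higher-quality market to verify. They name the mechanism \emph{trust arbitrage}. Their proof computes a mixed equilibrium and compares the formulas that result. Can the order of events be seen without that computation?

It can, and the first step concerns a single market. Receivers prefer checking to accepting when a claim's credibility is below a certain cutoff. Fabrication would then be useless, so the cutoff is a \emph{floor} on equilibrium credibility. In a market that verifies, credibility equals the floor. Checking discards some fakes and no genuine claims, so the share of completed trades that are genuine lies above the floor.

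The second step puts both markets on this scale. The floor and the reliability of the verifying market are two rising curves. The reliability of the trusting market, with and without entrants, gives two curves that never rise. Under the two conditions above, the first pair passes through the second. The thresholds of the theorem are the points where the curves meet, and the reversal comes first because it is where the upper rising curve meets the lower of the other two.

The contribution of this note is the proof. The model, the theorem and its corollary are due to \citet{yinwen2026}, whose proof is the only earlier one we know. That proof is already elementary. Like ours, it uses the intermediate value theorem and the fact that reliability under verification rises and exceeds the cutoff. We dispense with its four calculations: the fabrication rate, a cost bound that excludes rejection, a rational identity for the gap between reliability and the cutoff, and an evaluation of reliability at the last threshold. We also replace its three crossing arguments, one of them for a truncated function, with a single comparison. The floor itself is a standard idea from audit games without commitment \citep{graetz1986}; \citet[Appendix~E.6]{jalota2026} give a related bound on misreporting across all signaling equilibria. Earlier work on the economic setting includes \citet{quercioli2015}, on costly verification with entry by counterfeiters, and \citet{gans2024}, on generative AI and signaling. Our proofs rely on no result from these papers.

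\section{Model}

We restate the model of \citet{yinwen2026}. Market $j\in\{L,H\}$ has a continuum of receivers and a unit continuum of incumbent sellers. A fraction $\pi_j$ of the incumbents are high types and the rest are low types, where $0<\pi_L<\pi_H<1$. Types are private. A trade pays the seller $b>0$. It pays the receiver $u>0$ if the seller is a high type and $-d<0$ otherwise. Not trading pays zero, and
\begin{equation}
 \pi_Lu>(1-\pi_L)d. \label{eq:accept}
\end{equation}

Play has three stages, with costs that depend on a public level of AI capability $a\geq0$. First, each member of a continuum of mobile low types, of mass $M>0$, enters one market or stays out. Entry costs $c(a)+\varepsilon$. The seller knows his friction $\varepsilon$, whose distribution function $G$ is continuous and rises strictly from $0$ to $1$ on $[0,\bar\varepsilon]$. The mass of entrants in each market becomes public. Second, high types show genuine evidence for free, and any low type may pay $f(a)$ for a fake that looks the same. A seller with no evidence cannot trade. Third, each claim goes to a random receiver, who cannot tell entrants from incumbents. She accepts it, rejects it, or pays $k(a)$ to verify it and then trades exactly when it is genuine. Equilibrium means symmetric perfect Bayesian equilibrium, in which no individual affects the aggregates.

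The costs $f$, $k$ and $c$ are positive and continuous, and they decrease strictly to zero, with $f(0)>b$ and $k(0)>(1-\pi_L)d$. Put
\[
 t(a)=1-\frac{k(a)}{d},
\]
a strictly increasing function. The verification thresholds $a_V(\pi_j)$ and the targeting threshold $a_T$ are defined by
\[
 t(a_V(\pi_j))=\pi_j,\qquad f(a_T)+c(a_T)=b.
\]
Throughout, we assume the ordering
\begin{equation}
 a_V(\pi_L)<a_T<a_V(\pi_H) \label{eq:order}
\end{equation}
and consider $a\geq a_T$. Suppressing the argument $a$, we then have $f<b$ and $\pi_L<t<1$.

\section{Credibility and the verification floor}

Consider either market once entry is complete. Let $p\in(0,1)$ be the share of high types among its sellers, $x$ the probability that a low type fabricates, and $v$ the probability that a receiver verifies. \emph{Credibility} is the share of claims that are genuine, $\mu=p/[p+(1-p)x]$. Reliability is measured by \emph{integrity}, the share of completed trades that involve a high type. The market \emph{pools} if $x=1$ and all claims are accepted unchecked, in which case its integrity is $p$.

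\begin{proposition}[Credibility floor]\label{prop:floor}
Let $f<b$ and $t>\pi_L$. In every equilibrium after entry, $\mu\geq t$ and no claim is rejected unchecked. The equilibria are as follows.
\begin{enumerate}
\item[(i)] If $p>t$, the market pools.
\item[(ii)] If $p=t$, then $x=1$ and $v$ is any number in $[0,1-f/b]$.
\item[(iii)] If $p<t$, then $\mu=t$ and $v=1-f/b>0$, so fabrication earns zero.
\end{enumerate}
\end{proposition}

In case (iii), there are $1/t-1$ fakes per genuine claim. Every genuine claim leads to trade, and a fraction $f/b$ of the fakes do. Integrity under active verification, $\rho_A$, is therefore given by
\begin{equation}
 \frac1{\rho_A}-1=\left(\frac1t-1\right)\frac fb. \label{eq:odds}
\end{equation}
This is Yin and Wen's $\rho_A$, since $1/t-1=k/(d-k)$. Both factors on the right are positive and strictly decreasing in $a$, and the second is less than one. Hence
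\begin{equation}
 t<\rho_A,\quad\text{and both are continuous and strictly increasing.} \label{eq:rising}
\end{equation}

\section{Trust arbitrage}

An inflow $m$ into market $H$ leaves it with the share $p=\pi_H/(1+m)$ of high types. The theorem is stated in terms of three inflows:
\[
 m^*=MG(b-f-c),\qquad
 \bar m=\frac{\pi_H}{t}-1,\qquad
 m_R=\max\left\{0,\frac{\pi_H}{\rho_A}-1\right\}.
\]
The first is desired entry, the mass that enters if $H$ is expected to pool. By Proposition~\ref{prop:floor}, the second is the largest inflow that allows $H$ to pool. Beyond the third, a pooling $H$ has integrity below $\rho_A$.

We work instead with the integrity of $H$ when it pools and receives its desired entry,
\[
 h=\frac{\pi_H}{1+m^*},
\]
which Yin and Wen write as $\widetilde\rho_H(a,m^*(a))$. Desired entry is continuous and nondecreasing, zero at $a_T$ and positive afterward. So $h$ is continuous and nonincreasing, with
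\begin{equation}
 h(a_T)=\pi_H,\qquad h<\pi_H\quad\text{for }a>a_T. \label{eq:falling}
\end{equation}
Because $m^*>0$ for $a>a_T$, the definitions also give, for such $a$,
\begin{equation}
 m^*=m_R\iff h=\rho_A,\qquad\quad m^*=\bar m\iff h=t. \label{eq:translate}
\end{equation}
The theorem is thus a statement about the four curves in Figure~\ref{fig:main}.

\begin{figure}[!t]
\centering
\begin{tikzpicture}
\begin{axis}[
    width=0.88\linewidth,height=6.2cm,
    xmin=1.0986,xmax=1.66,ymin=0.54,ymax=0.94,
    axis lines=left,
    xlabel={AI capability $a$},ylabel={Share of high types},
    xtick={1.0986,1.1400,1.2156,1.2354,1.6094},
    xticklabels={$a_T$,$a_R$,$a_0\;$,$\;\;a_Q$,$a_V(\pi_H)$},
    ytick={0.6,0.7,0.8,0.9},
    tick label style={font=\scriptsize},label style={font=\small},
    domain=1.0986:1.6094,samples=80,clip=false]
\addplot[black,very thick] {(1-exp(-x))/(1-exp(-x)+2*exp(-2*x))};
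\addplot[black,very thick] {0.8/(2-3*exp(-x))};
\addplot[black,thick,dashed] {1-exp(-x)};
\addplot[black,thick,dashed] {0.8};
\addplot[black,densely dotted] coordinates {(1.1400,0.54) (1.1400,0.7688)};
\addplot[black,densely dotted] coordinates {(1.2156,0.54) (1.2156,0.8)};
\addplot[black,densely dotted] coordinates {(1.2354,0.54) (1.2354,0.7093)};
\addplot[black,densely dotted] coordinates {(1.6094,0.54) (1.6094,0.8)};
\addplot[only marks,black,mark=*,mark size=1.7pt] coordinates
    {(1.1400,0.7688) (1.2156,0.8) (1.2354,0.7093) (1.6094,0.8)};
\node[anchor=south,font=\small] at (axis cs:1.45,0.877) {$\rho_A$};
\node[anchor=south,font=\small] at (axis cs:1.45,0.800) {$\pi_H$};
\node[anchor=north,font=\small] at (axis cs:1.45,0.762) {$t$};
\node[anchor=south,font=\small] at (axis cs:1.45,0.620) {$h$};
\end{axis}
\end{tikzpicture}
\caption{\textbf{Four curves and four crossings.} The rising pair $t<\rho_A$ passes through the pair $h\leq\pi_H$. The first contact is the reversal at $a_R$ and the last is $a_V(\pi_H)$. To the right of $a_Q$, the curve $h$ is hypothetical because $H$ no longer pools. The parameters are those of footnote~\ref{fn:example}, with $M=1$.}
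\label{fig:main}
\end{figure}

\begin{proposition}[Trust arbitrage; Yin and Wen's Proposition 3]\label{prop:main}
Assume \eqref{eq:order} and $\rho_A(a_T)<\pi_H$. Each of the equations
\[
 m^*=m_R,\qquad m^*=\bar m,\qquad \rho_A=\pi_H
\]
has exactly one solution in $(a_T,a_V(\pi_H))$. These solutions, denoted $a_R$, $a_Q$ and $a_0$ respectively, satisfy $a_R<\min\{a_0,a_Q\}$. Throughout the interval, market $L$ attracts no entrants and has integrity $\rho_A$. In addition, every equilibrium has the following properties.
\begin{enumerate}
\item[(a)] If $a_R<a<a_Q$, then $H$ pools, receives the inflow $m^*$, and has integrity $h<\rho_A$.
\item[(b)] If $a_R<a<\min\{a_0,a_Q\}$, then $h<\rho_A<\pi_H$. With entry barred, $H$ would have integrity $\pi_H$, so entry causes the reversal.
\item[(c)] If $a_Q<a<a_V(\pi_H)$, then $H$ does not pool, and its receivers verify with positive probability.
\end{enumerate}
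\end{proposition}

The figure also shows why the condition $\rho_A(a_T)<\pi_H$ is needed. Without it, $\rho_A$ would exceed $h$ for all $a>a_T$, and $a_R$ would not exist. The two middle crossings can occur in either order.\footnote{\label{fn:example}Yin and Wen's example has $u=d=b=1$, $\pi_L=0.6$, $\pi_H=0.8$, $f=2e^{-a}$, $k=c=e^{-a}$ and $G$ uniform on $[0,1]$. It gives $a_0\approx1.216$ for every $M$. Their choice $M=1$ gives $a_Q\approx1.235$, while $M=2$ gives $a_Q\approx1.179$.}

Yin and Wen's description of play beyond $a_Q$ follows from the same floor: entry dilutes $H$ until $p=t$ and no further.

\begin{corollary}[Entry at the floor; Yin and Wen's Corollary 1]
Under the assumptions of Proposition~\ref{prop:main}, let $a_Q<a<a_V(\pi_H)$. Market $H$ has exactly one equilibrium outcome. All its low types fabricate, the entrants are the mobile sellers with $\varepsilon\leq G^{-1}(\bar m/M)$, and
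\begin{equation}
 m=\bar m\in(0,M),\qquad (1-v)b=f+c+G^{-1}(\bar m/M). \label{eq:after}
\end{equation}
On this interval, $m$ is strictly decreasing in $a$ and $v$ is strictly increasing. For $a\geq a_V(\pi_H)$, entry is zero. At $a=a_V(\pi_H)$, the equilibria in $H$ have $x=1$ and any $v$ with $f\leq(1-v)b\leq f+c$.
\end{corollary}

\section{Conclusion}

Under Yin and Wen's two conditions, the order of events in trust arbitrage rests on two inequalities. Checking removes only fakes, so $t<\rho_A$. Entry adds only fakes, so $h<\pi_H$. At the point where the two markets are equally reliable, these combine into $t<\rho_A=h<\pi_H$. The left inequality says that the trusted market has not yet begun to verify. The right one says that it would still be ahead without the entrants.

\appendix
\section*{Appendix: Proofs}

\paragraph{Proof of Proposition~\ref{prop:floor}}
Verifying pays $\mu u-k$ and accepting pays $\mu u-(1-\mu)d$, so the gain from verifying is $d(t-\mu)$. If $\mu<t$, no claim is accepted unchecked, so $x=0$ and $\mu=1$, a contradiction. Thus $\mu\geq t>\pi_L$. By \eqref{eq:accept}, accepting beats rejecting, and so fabrication earns $(1-v)b-f$.

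If $x=1$, then $p=\mu\geq t$ and $(1-v)b\geq f$, with $v=0$ when $p>t$. This is (i) or (ii). If $x<1$, then $(1-v)b\leq f$, so $v>0$ and hence $\mu=t$. As $t<1$, some low types fabricate, so $(1-v)b=f$. Also $p<\mu=t$, and this is (iii).

Conversely, these payoffs show that all the listed strategies are best responses. In (iii), exactly one $x$ gives $\mu=t$, because $\mu$ falls continuously and strictly from $1$ to $p$ as $x$ goes from $0$ to $1$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:main}}
By \eqref{eq:rising}, \eqref{eq:falling} and the hypothesis $\rho_A(a_T)<\pi_H$,
\[
\begin{aligned}
 t<\rho_A<h=\pi_H&\qquad\text{at }a_T,\\
 h<\pi_H=t<\rho_A&\qquad\text{at }a_V(\pi_H).
\end{aligned}
\]
So on $[a_T,a_V(\pi_H)]$, each of the strictly increasing curves $t,\rho_A$ meets each of the nonincreasing curves $h,\pi_H$ exactly once, and does so from below. The crossings $\rho_A=h$, $t=h$ and $\rho_A=\pi_H$ are interior, and by \eqref{eq:translate} they are $a_R$, $a_Q$ and $a_0$. At $a_R$ we have
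\[
 t<\rho_A=h<\pi_H,
\]
so $a_Q$ and $a_0$ both come later. The inequalities in (a) and (b) follow.

It remains to identify play, using Proposition~\ref{prop:floor}. In $L$, any inflow leaves $p\leq\pi_L<t$. By (iii), integrity is $\rho_A$ and fabrication earns zero, so nobody pays to enter. In $H$, fabrication earns $(1-v)b-f\leq b-f$. Hence $m\leq m^*$, that is, $p\geq h$, with equality if $v=0$. Before $a_Q$ we have $p\geq h>t$, so by (i) the equilibrium is pooling with $p=h$. After $a_Q$, $v=0$ would give $p=h<t$, contrary to (iii). Finally, with entry barred, $p=\pi_H>t$, and (i) gives integrity $\pi_H$. \hfill$\square$

\paragraph{Proof of the Corollary}
As above, nobody enters $L$ at any $a\geq a_T$. For $a_Q<a<a_V(\pi_H)$ we have $h<t<\pi_H$, that is, $0<\bar m<m^*\leq M$. In market $H$, case (i) would bring the inflow $m^*$ and give $p=h<t$. Case (iii) would bring no inflow and give $p=\pi_H>t$. Both are contradictions, so (ii) holds, with $m=\bar m$ and $x=1$.

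Optimal entry requires $MG((1-v)b-f-c)=\bar m$, which is \eqref{eq:after}. Since $0<\bar m<m^*$, the cutoff $G^{-1}(\bar m/M)$ lies in $(0,b-f-c)$. Thus $0<v<1-f/b$, and (ii) confirms that this is an equilibrium. Monotonicity holds because $\bar m$, $f$ and $c$ decrease strictly.

For $a\geq a_V(\pi_H)$, a positive inflow would give $p<t$ and a loss for the entrants, so $m=0$. At $a=a_V(\pi_H)$, case (ii) then gives $x=1$ and allows any $v$ with $(1-v)b\geq f$. Zero entry is optimal exactly when $(1-v)b\leq f+c$. \hfill$\square$

\par\bigskip
\noindent\textbf{Data availability.}
This note uses no data.

\end{document}
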